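\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{PLUS: Privacy Loss Under Shuffling,\\ for Every Population and Every Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy loss under shuffling, or \textit{PLUS}, is a formula for what an adversary learns about an individual when the $S$ columns of a database are shuffled independently, or equivalently when $S$ exact marginal tables are published. The formula is an explicit weighted average over the partitions of the columns. It holds for every finite distribution of i.i.d.\ records, every batch size, every secret and any side information about the individual. With probability $1-\delta$ it gives the privacy loss to within $O(S\ln(2S/\delta))$, whatever the batch size and the alphabets, and the error tends to zero when one partition dominates. The formula and its general error bound also apply to every $S$-message protocol with a single shuffler. For utility, we determine the information content of the report and prove a zero--one law for the queries it can answer. As a consequence, the closure of the entropy region is closed under Dilworth truncation, which gives a new normal form for all linear information inequalities.
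\end{abstract}

\section{Introduction}
A record is often sensitive because of the way its attributes fit together. A natural protection is to cut each record into pieces and to shuffle each kind of piece separately. The analyst keeps every count within a piece, and the links between pieces appear to be lost. A statistical agency does the same thing when it publishes several exact tables in place of its microdata.

\par BUDS \cite{buds} builds a mechanism on this idea. It ties together the attributes needed by a query, divides the rows into $t$ batches of size $n$, and sends $S$ groups of attributes to $S$ shufflers. From the odds that a row stays intact it derives the budget $\ln[t/(n-1)^S]$. This cannot be a guarantee of differential privacy (DP) \cite{dmns}. Changing one cell changes the histogram of a column, so neighbouring databases have disjoint sets of outputs. The protection must come from the adversary's uncertainty about the other rows. The question behind that work therefore remains: for a given population, how much does shuffling the attributes reveal about a given person?

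\par This paper answers the question for independent records from an arbitrary finite distribution $p$. Treat what the adversary already knows about the target as a column $0$. If the target's record is $x$, draw a partition $\cP$ of $\{0,\dots,S\}$ with probability proportional to $\prod_{B\in\cP}np_B(x_B)$, where $p_B$ is the marginal on $B$. We prove that the adversary's posterior for the target's secret is, up to a controlled factor, the average of the posteriors it would have if it were handed the target's cells in the block containing $0$.

\par The contributions are the following:
\begin{itemize}
\item A two-sided, non-asymptotic formula for the privacy loss of an individual, with no condition on $p$, for $S$ shufflers and for $S$ messages sent through one shuffler (Theorems \ref{row}--\ref{pool}).
\item A proof that, for $S$ shufflers, the formula is exact up to $o(1)$ when one partition dominates, so that it also certifies budgets tending to zero (Theorem \ref{exact}).
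\item The information content of the report, and a zero--one law for queries on attributes that were not tied (Theorems \ref{entropy} and \ref{query}).
\item A new operation on the entropy region, realised by shuffling, and its consequence for information inequalities (Theorem \ref{dilworth} and Corollary \ref{ineq}).
\end{itemize}

\par Section \ref{rw} reviews earlier work and Section \ref{arch} sets out the model. Privacy is treated in Section \ref{privacy} and utility in Section \ref{utility}. Section \ref{discussion} contains examples and the application to entropy.

\section{Related Work}\label{rw}
PROCHLO \cite{prochlo} introduced the Encode, Shuffle, Analyze architecture. The works \cite{cheu,amp} showed that shuffling amplifies local noise, and \cite{esa} studied the fragmentation of reports into separately shuffled pieces. These guarantees rely on noise. For general $S$-message protocols, Chen et al.\ \cite{chen} showed that the randomizer of a private protocol is dominated by a fixed distribution up to a factor of about $(en)^S$. This limits what shuffling can gain, but it does not give the loss of a particular protocol.

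\par Privacy that relies on the randomness of the data is studied in \cite{noiseless,puffer}. We use the ratio of posterior to prior, as in \cite{calmon}. The closest work on the shuffle model is by Su, Cheng and Wang \cite{su}. They obtain large-$n$ expansions of the mutual information for a fixed distribution and one message per user, and they note that their framework does not directly apply to several messages. Here the number of messages is arbitrary, the distribution may depend on $n$, and the loss is determined record by record.

\par Undoing a shuffle is the problem of database alignment, studied for two databases in \cite{cullina,shirani}. Wang and Hu \cite{wanghu} recently showed that almost exact recovery from several views is governed by the shared information, a minimum over partitions known from secret key agreement and clustering \cite{cn,cluster}. They attain the threshold by partition tests. Sorting candidate rows by partitions, as in our Lemma \ref{count}, is thus an existing idea, and we claim no alignment threshold as new. A threshold does not determine privacy, because the loss depends on how small the posterior is when recovery fails. In Example 2 below, recovery fails while the loss tends to infinity. The estimates needed in this regime are Lemma \ref{guess} and Theorem \ref{exact}. Detecting dependence between two shuffled columns is a different problem, treated in \cite{jwx}.

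\par The closure of the entropy region is a convex cone \cite{zy}. It is closed under contraction, convolution with modular functions and removal of private information \cite{mc}, but not under duality \cite{kaced}; see \cite{csirmaz} for a survey. Removal of private information is equivalent to Chan's theorem on balanced inequalities \cite{chan}. For linear polymatroids, Dilworth truncation is realised by cutting with a generic hyperplane \cite{lovasz}. To our knowledge, no counterpart for general random variables was known.

\section{Architecture}\label{arch}
The division into batches is public and independent of the data. Other batches are then independent of the target's batch, so $t$ plays no role and we consider one batch of $n$ rows. All alphabets are finite and all logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $k=S+1\ge2$.

\subsection{Collecting Data}
The rows $(W^i,X^i)$, $i\in[n]$, are independent copies of $(W,X)$, whose law $p$ is known to the adversary. Here $X=(X_0,X_1,\dots,X_S)$.
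\begin{itemize}
\item $X_j$, for $j\in[S]$, is the cell sent to shuffler $j$. It may be a group of tied attributes in any encoding, or a message from a local randomizer.
\item $X_0$ is the side information attached to the individual's identity. It may be constant.
\item $W$ is the secret. It may be an attribute, the whole record, or the input of the randomizer.
\end{itemize}
The dependence within a row is arbitrary. We write $p(x)$ for the law of $X$ and $p_B$ for the law of $X_B=(X_j)_{j\in B}$.

\par\textbf{Example 1:} One query ties postcode to age, and a later query on the same batch ties age to diagnosis. The adversary knows the target's postcode and wants the diagnosis. Then $X_0$ is the postcode, $X_1$ is (postcode, age), $X_2$ is (age, diagnosis), and $W$ is the diagnosis.

\subsection{Shuffling}
Let $\pi_1,\dots,\pi_S$ be uniform permutations of $[n]$, independent of each other and of the rows. The report is $Y=(Y_1,\dots,Y_S)$, where $Y_j(\pi_j(i))=X^i_j$. Row $i$ occupies the positions $U^i=(\pi_1(i),\dots,\pi_S(i))$. For $u\in[n]^S$ put $Y(u)=(Y_1(u_1),\dots,Y_S(u_S))$. Let $M=(M_1,\dots,M_S)$ be the histograms of the columns. Given $M$, the report is a uniform arrangement independent of the rows, so $Y$ and $M$ carry the same information about them.

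\par The target is row $1$. The \textit{full view} is $V^*=(X^1_0,\dots,X^n_0,Y)$. A \textit{view} is any function $V$ of $V^*$ that determines $(X^1_0,Y)$. For random variables $A$ and $V$, the symbol $\Pr(A\mid V)$ denotes the conditional probability of the realised value of $A$. We study
\[
\rho=\Pr(U^1\mid V),\qquad \epsilon=\ln\frac{\Pr(W^1\mid V)}{\Pr(W^1\mid X^1_0)}.
\]
Thus $\rho$ is the adversary's confidence in the true row, and $\epsilon$ is the \textit{privacy loss}. All probabilities are over both the rows and the shuffles. If the adversary knows a fixed set of other rows completely, those rows can be deleted and $n$ reduced.

\subsection{Weighting the Partitions}
For a partition $\cP$ of $\{0,\dots,S\}$, let $\cP(0)$ be the block containing $0$. There are at most $k!\le k^S$ partitions. Define
\begin{equation}
\lambda_{\cP}(x)=\prod_{B\in\cP}np_B(x_B),\qquad
\Lambda(x)=\sum_{\cP}\lambda_{\cP}(x),\qquad
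\theta(x)=\frac{np(x)}{\Lambda(x)},
\end{equation}
with $\theta(x)=0$ when $p(x)=0$. The PLUS formula is
\begin{equation}\label{plus}
\epsilon^*(w,x)=\ln\sum_{\cP}\frac{\lambda_{\cP}(x)}{\Lambda(x)}\cdot\frac{p(w\mid x_{\cP(0)})}{p(w\mid x_0)}.
\end{equation}
When arguments are omitted, these functions are evaluated at the target's row.

\par The \textit{augmented model} is obtained by replacing $X_0$ with $(X_0,W)$. Its quantities carry a superscript $+$. Since $\lambda^+_{\cP}(w,x)=\lambda_{\cP}(x)\,p(w\mid x_{\cP(0)})$, we have
\begin{equation}\label{aug}
p(w\mid x_0)\,e^{\epsilon^*}=\frac{\Lambda^+}{\Lambda}=\frac{\theta\,p(w\mid x)}{\theta^+}.
\end{equation}

\section{Privacy}\label{privacy}
In this section we show that $\rho$ is close to $\theta$ and deduce that $\epsilon$ is close to $\epsilon^*$. The first two lemmas give an attack. The next two show that no attack does much better. For $0<\delta<1$ put
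\[
K_\delta=(5k^2/\delta)^k,\qquad \Delta_\delta=2\ln K_{\delta/5}=2k\ln(25k^2/\delta).
\]
We begin with a standard likelihood ratio bound.

\begin{lemma}\label{score}
Let $A,V$ be finite random variables, and let $s\ge0$ satisfy $\E\sum_a s(a,V)\le c$. Then $\E[s(A,V)/\Pr(A\mid V)]\le c$. Hence $\Pr(A\mid V)\ge\delta s(A,V)/c$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Given $V$, the expectation of the ratio is the sum of $s(a,V)$ over the values $a$ of positive conditional probability. The second claim is Markov's inequality.
\end{proof}

\begin{lemma}\label{count}
$\E\sum_{u\in[n]^S}\theta(X^1_0,Y(u))\le1$. Consequently $\E[\theta/\rho]\le1$ for every view.
\end{lemma}
\begin{proof}
The sum equals $\sum\theta(X^{i_0}_0,X^{i_1}_1,\dots,X^{i_S}_S)$, taken over $i_1,\dots,i_S\in[n]$ with $i_0=1$. The equalities among $i_0,\dots,i_S$ define a partition $\cP$. At most $n^{|\cP|-1}$ tuples give this partition, and for each of them the argument of $\theta$ has law $\prod_{B\in\cP}p_B$. The expectation is therefore at most $\sum_x\theta(x)\Lambda(x)/n=1$. Now apply Lemma \ref{score} with $A=U^1$.
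\end{proof}

For the converse, it is not enough to find plausible alternatives to one row, because the remaining cells must still form plausible rows. We avoid this difficulty by making the adversary guess many rows at once.

\begin{lemma}\label{switch}
Let $G\subseteq[n]$, and fix a partition $\cP_i$ for each $i\in G$. For nonempty $B\subseteq[S]$, let $g_B$ be the number of $i\in G$ with $B\in\cP_i$. If $q$ is a probability distribution on $([n]^S)^G$ determined by $V^*$, then
\[
\E\Bigg[q\big((U^i)_{i\in G}\big)\prod_{i\in G}\frac{\prod_{B\in\cP_i}p_B(X^i_B)}{p(X^i)}\Bigg]\le\prod_{\emptyset\ne B\subseteq[S]}\frac1{g_B!}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be the experiment in which each $X^i$, $i\in G$, is drawn from $\prod_{B\in\cP_i}p_B$, and everything else is unchanged. The left side is at most $\E_Q\,q((U^i)_{i\in G})$.

For each $B\subseteq[S]$, permute the $B$-parts among the $g_B$ rows having $B$ as a block, moving the values together with their positions in the report. Different sets $B$ involve disjoint sets of cells, so this defines an action of a group of order $\prod_Bg_B!$. The action preserves $Q$, because the permuted parts are i.i.d.\ and independent of all other cells, and each $\pi_j$ is composed with a fixed permutation. It fixes $V^*$, because $0\notin B$ and every value keeps its position. It is free on $(U^i)_{i\in G}$, because positions within a column are distinct. The average of $q$ over any orbit is therefore at most $1/\prod_Bg_B!$.
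\end{proof}

\begin{lemma}\label{guess}
If $q$ is any probability distribution on $[n]^S$ determined by $V^*$, then
\[
\Pr\big[q(U^1)>K_\delta\,\theta(X^1)\big]\le\delta.
\]
\end{lemma}
\begin{proof}
Let $q_i$ be the same rule applied after exchanging $X^1_0$ and $X^i_0$, and let $Z_i=q_i(U^i)/\theta(X^i)$. Exchanging rows $1$ and $i$ together with their positions preserves $Y$ and the joint law. Hence all the $Z_i$ have the same distribution.

Fix $G$ of size $g\ge1$. Expanding each $\Lambda(X^i)$ writes $\E\prod_{i\in G}Z_i$ as a sum of at most $k^{Sg}$ terms, one for each family $(\cP_i)_{i\in G}$. By Lemma \ref{switch} with the distribution $\prod_{i\in G}q_i$, each term is at most
\[
\frac{n^m}{\prod_Bg_B!},\qquad\text{where } m=\sum_{i\in G}(|\cP_i|-1)=\sum_Bg_B\le Sg.
\]
Use $1/g_B!\le e^{a_B}a_B^{-g_B}$ with $a_B=gS^{-|B|}$. We have $\sum_Ba_B=g((1+1/S)^S-1)\le2g$ and $\sum_B|B|g_B\le Sg$. Each term is thus at most $e^{2g}S^{Sg}(n/g)^{Sg}$.

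Let $N$ be the number of $i$ with $Z_i>K_\delta$. Summing over the at most $(en/g)^g$ sets $G$ gives
\begin{equation}\label{moment}
K_\delta^{\,g}\;\E\binom Ng\le\Big(e^3k^{2S}(n/g)^k\Big)^g.
\end{equation}
Let $\beta=\Pr[Z_1>K_\delta]$, so that $\E N=n\beta$, and suppose $\beta>0$.

If $n\beta\ge1$, take $g=\lfloor n\beta\rfloor\ge n\beta/2$. Since $\binom Ng\ge N-g+1$ for all integers $N\ge0$, we have $\E\binom Ng\ge1$. Then \eqref{moment} gives $K_\delta\le e^3k^{2S}(2/\beta)^k$.

If $n\beta<1$, take $g=1$. Then \eqref{moment} gives $K_\delta\le e^3k^{2S}n^S/\beta\le e^3k^{2S}\beta^{-k}$.

For $k\ge2$ we have $e^3k^{2S}2^k\le(5k^2)^k$. In both cases $K_\delta\le(5k^2/\beta)^k$, which means $\beta\le\delta$.
\end{proof}

\begin{theorem}[Confidence in a Row]\label{row}
For every $p$, $n$, $S$ and every view, each of the two inequalities
\[
\delta\,\theta\le\rho\le K_\delta\,\theta
\]
holds with probability at least $1-\delta$.
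\end{theorem}
\begin{proof}
The first follows from Lemma \ref{count} and Markov's inequality. The second is Lemma \ref{guess}, with $q$ the posterior of $U^1$ given $V$.
\end{proof}

The next theorem passes from positions to secrets. It is the main result.

\begin{theorem}[Privacy Loss Under Shuffling: PLUS]\label{main}
For every $p$, $n$, $S$ and every view, with probability at least $1-\delta$,
\[
|\epsilon-\epsilon^*|\le\Delta_\delta .
\]
\end{theorem}
\begin{proof}
The pair $(V,W^1)$ is a view in the augmented model. Put $\rho^+=\Pr(U^1\mid V,W^1)$. The pair $(V,U^1)$ determines $X^1$, and given this pair the secret has law $p(\cdot\mid X^1)$. Factoring $\Pr(W^1,U^1\mid V)$ in two ways gives
\[
\Pr(W^1\mid V)\,\rho^+=\rho\;p(W^1\mid X^1).
\]
Together with \eqref{aug}, this yields
\begin{equation}\label{bayes}
\epsilon-\epsilon^*=\ln(\rho/\theta)-\ln(\rho^+/\theta^+).
\end{equation}
Apply Theorem \ref{row} to both models with $\delta'=\delta/5$. Except with probability $4\delta'$, both logarithms lie in $[\ln\delta',\ln K_{\delta'}]$. This interval has length at most $\Delta_\delta$.
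\end{proof}

In the usual multi-message model, all users apply the same randomizer and a single shuffler releases the pool of all $nS$ messages. A user who sends fewer than $S$ messages can be padded with blanks. Putting each user's messages in a random order does not change the pool. So we may take $p$ to be invariant under permutations of $X_1,\dots,X_S$, and we compute $\epsilon^*$ from this law.

\begin{theorem}[One Shuffler, Many Messages]\label{pool}
Let $\epsilon^\circ$ be the privacy loss when the adversary sees only $V^\circ=(X^1_0,\text{pool})$. With probability at least $1-\delta$, $|\epsilon^\circ-\epsilon^*|\le\Delta_\delta$.
\end{theorem}
\begin{proof}
Let $\delta'=\delta/5$ and $V=(X^1_0,Y)$. Since $V$ determines $V^\circ$, Lemma \ref{score} gives $\Pr(W^1\mid V^\circ)\le\Pr(W^1\mid V)/\delta'$ except with probability $\delta'$. By \eqref{bayes} and Theorem \ref{row},
\[
\epsilon^\circ\le\epsilon^*+\ln(K_{\delta'}/\delta'^2)
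\]
except with probability $3\delta'$.

For the other direction, let
\[
s(w,V^\circ)=\sum_y\theta(X^1_0,y)\,p(w\mid X^1_0,y),
\]
where $y$ runs over the ordered choices of $S$ distinct members of the pool, counted with multiplicity. Terms with $\theta=0$ are zero. There are $S^S$ choices for the columns from which these members come. By the symmetry of $p$, the computation in Lemma \ref{count} applies to each choice. Hence $\E\sum_ws(w,V^\circ)\le S^S$.

Let $\sigma\le s(W^1,V^\circ)$ be the part of the sum with $w=W^1$ and $y=Y(u)$, $u\in[n]^S$. Its terms, divided by $\sigma>0$, form a distribution on $[n]^S$ determined by the full view of the augmented model. By Lemma \ref{guess}, $\theta\,p(W^1\mid X^1)/\sigma\le K_{\delta'}\theta^+$ except with probability $\delta'$. Lemma \ref{score} and \eqref{aug} now give
\[
\epsilon^\circ\ge\epsilon^*-\ln(S^SK_{\delta'}/\delta')
\]
except with probability $2\delta'$. Both error terms are at most $2\ln K_{\delta'}=\Delta_\delta$.
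\end{proof}

We return to $S$ shufflers. To certify a small budget, the additive error must vanish. The next theorem shows that it does when one partition carries almost all the weight. Its proof exposes the rows one at a time, in the spirit of \cite{radha}.

\begin{theorem}[Exactness]\label{exact}
Fix a partition $\cP$, and put
\[
a(x)=\frac{\Lambda(x)}{\lambda_{\cP}(x)}-1,\qquad \eta=\E\ln\big(1+a(X)^{1/k}\big).
\]
For every view and $0<\gamma\le1$,
\[
\Pr\big[|\ln(\rho/\theta)|>\gamma\big]\le9k^2\sqrt\eta/\gamma^2.
\]
If $\eta^+$ is defined in the same way in the augmented model, from any fixed partition, then
\[
\Pr\big[|\epsilon-\epsilon^*|>2\gamma\big]\le9k^2\big(\sqrt\eta+\sqrt{\eta^+}\big)/\gamma^2.
\]
\end{theorem}
\begin{proof}
By \eqref{bayes} it suffices to prove the first bound. Put $\alpha=\sqrt\eta>0$. We may assume $\alpha\le1/2$. Let $b=|\cP|$, let $h_m$ be the value of $H(U^1\mid V^*)$ for a batch of size $m$, and set
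\[
J=\E\ln\frac{p(X)}{\prod_{B\in\cP}p_B(X_B)},\qquad e_m=(b-1)\ln m-J-h_m.
\]

Given $V^*$ and $U^{m+1},\dots,U^n$, the last $n-m$ rows are known. Deleting them and renumbering the remaining positions in increasing order leaves a batch of size $m$, independent of what was deleted. Hence $H(U^m\mid V^*,U^{m+1},\dots,U^n)=h_m$. It follows that $h_m\le h_n$ and that $\sum_mh_m=H(U^1,\dots,U^n\mid V^*)$.

Apply Lemma \ref{switch} with $G=[n]$, all $\cP_i=\cP$, and $q$ the posterior of $(U^1,\dots,U^n)$. By Jensen's inequality, $-\sum_mh_m-nJ\le-(b-1)\ln n!$. We have obtained
\begin{equation}\label{sum}
\sum_{m=1}^ne_m\le0,\qquad e_m\ge e_n-S\ln(n/m).
\end{equation}

Let $a_m$ be the function $a$ for batch size $m$, so that $a_m\le(n/m)^Sa$. Lemma \ref{count} at size $m$ and Jensen's inequality give $e_m\ge-\E\ln(1+a_m)$. We have $\ln(1+y)\le k\ln(1+y^{1/k})$ and $\frac1n\sum_m(n/m)^{S/k}\le\int_0^1z^{-S/k}dz=k$. By concavity,
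\begin{equation}\label{avg}
\frac1n\sum_{m=1}^n\E\ln(1+a_m)\le k\,\E\ln(1+ka^{1/k})\le k^2\eta.
\end{equation}

The largest $g=\lceil\alpha n\rceil$ values of $m$ satisfy $\ln(n/m)\le-\ln(1-\alpha)\le2\alpha$. Bound $e_m$ by \eqref{sum} for these values and by \eqref{avg} for the others. This gives $0\ge g(e_n-2S\alpha)-nk^2\eta$, and so $e_n\le2k^2\alpha$.

Finally let $\zeta=\ln(\rho/\theta)$. Since $\E\ln\rho=-H(U^1\mid V)\le-h_n$,
\[
\E\zeta\le e_n+\E\ln(1+a)\le2k^2\alpha+k\eta\le3k^2\alpha.
\]
By Lemma \ref{count}, $\E e^{-\zeta}\le1$. So the nonnegative variable $e^{-\zeta}-1+\zeta$ has mean at most $3k^2\alpha$. It is at least $\gamma^2/3$ when $|\zeta|\ge\gamma$. Markov's inequality completes the proof.
\end{proof}

For an illustration, say that the records are \textit{long} if each consists of $d$ independent copies of a fixed vector $(\omega,\xi_0,\dots,\xi_S)$, where $d\to\infty$ and $(\ln n)/d\to R>0$. The copies of $\omega$ form $W$ and those of $\xi_j$ form $X_j$. In probability,
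\begin{equation}\label{lln}
-\frac1d\ln\lambda_{\cP}\to F(\cP):=\sum_{B\in\cP}\big(H(\xi_B)-R\big).
\end{equation}
Theorem \ref{main} then gives, again in probability,
\[
\frac\epsilon d\to\max_{\cP}\Big[I(\omega;\xi_{\cP(0)}\mid\xi_0)-\big(F(\cP)-\min F\big)\Big].
\]
Thus partitions of exponentially small relative weight can decide the loss. If $F$ has a unique minimiser, then for that partition $\eta$ is exponentially small in $d$. Indeed, by Hoeffding's inequality $a$ is exponentially small outside an event of exponentially small probability, and always $\ln(1+a)=O(d)$. When the minimiser is unique in both models, Theorem \ref{exact} gives $\epsilon-\epsilon^*\to0$ in probability, with no division by $d$.

\section{Utility}\label{utility}
In this section we determine what the analyst obtains in return. Every count on a tied group is answered with zero loss. Conversely, any report that answers all these counts exactly determines $M$. Apply Lemma \ref{score} with the score $\Pr(W^1=w\mid X^1_0,M)$, and then Theorem \ref{main}. The privacy loss of such a report is at least $\epsilon^*-\Delta_\delta-\ln(1/\delta)$ with probability at least $1-2\delta$. Up to this error, \eqref{plus} is therefore the best privacy that any mechanism can offer at zero loss.

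\par From now on in this section $X_0$ is constant. We first measure the total information in the tables. Write $\ln^+z=\max(\ln z,0)$.

\begin{theorem}[Information in the Report]\label{entropy}
Let
\[
D_n(x)=\min_{\cQ}\sum_{B\in\cQ}\ln^+\frac1{np_B(x_B)},
\]
where $\cQ$ runs over the partitions of $[S]$. For every $p$, $n$ and $S$,
\[
\big|H(M)/n-\E D_n(X)\big|\le5k\ln(7k).
\]
\end{theorem}
\begin{proof}
Take $W=(X_1,\dots,X_S)$. For a record $x$, let $C=\{j\in[S]:np_j(x_j)\ge1\}$ and $\kappa=\prod_{j\in C}np_j(x_j)$.

In $\Lambda^+$ the block containing $0$ always contributes $np(x)$. Any other block contributes $np_B(x_B)\le\prod_{j\in B}\max(1,np_j(x_j))$. So the largest term of $\Lambda^+$ is $np(x)\kappa$, attained by making the elements of $C$ singletons and joining the rest to $0$.

In $\Lambda$, making $0$ or an element of $C$ a singleton never decreases a term. Likewise, making an element of $C$ a singleton never increases the sum defining $D_n$. Blocks within $[S]\setminus C$ have $np_B(x_B)<1$. So the largest term of $\Lambda$ is $n\kappa e^{-D_n(x)}$. Each sum has at most $k^S$ terms, and \eqref{aug} gives $|\epsilon^*-D_n|\le S\ln k$.

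We have $\E\epsilon=I(X^1;M)$. Integrating Theorem \ref{main} over $\delta$ gives $\E|\epsilon-\epsilon^*|\le2k(\ln(25k^2)+1)$. These estimates hold for every batch size $m$. If $M^{(m)}$ denotes the histograms at size $m$, then
\[
I(X^1;M^{(m)})=H(M^{(m)})-H(M^{(m-1)}).
\]
Sum over $m\le n$, and use $0\le D_m-D_n\le S\ln(n/m)$ and $\frac1n\sum_m\ln(n/m)\le1$. The total error is at most $2k(\ln(25k^2)+1)+S\ln k+S\le5k\ln(7k)$.
\end{proof}

Next suppose that the analyst asks about attributes $W$ that need not have been tied. The true count of an event $E$ is $c(E)=|\{i:W^i\in E\}|$. Knowing $p$ and $Y$, the analyst forms a nonnegative table $c'$ of total mass $n$. The loss is
\[
\mathcal L(c,c')=\frac1n\max_E|c(E)-c'(E)|=1-\frac1n\sum_w\min(c(w),c'(w)),
\]
and the risk is its expectation.

\begin{theorem}[Untied Queries]\label{query}
Let the records be long. Suppose that $F$ has a unique minimiser $\cQ^*$ among the partitions of $[S]$, and that $H(\omega)\ne R$. The minimum risk tends to $0$ if $H(\omega)<R$, or if $H(\omega\mid\xi_B)=0$ for some $B\in\cQ^*$. Otherwise it tends to $1$.
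\end{theorem}
\begin{proof}
If $H(\omega)<R$, then $W$ lies with probability $1-o(1)$ in a set $T$ of size $o(n)$. Take $c'(w)=np(w)$. By the Cauchy--Schwarz inequality, $\E\sum_{w\in T}|c(w)-c'(w)|\le\sqrt{n|T|}=o(n)$. The values outside $T$ also contribute $o(n)$.

Suppose $H(\omega\mid\xi_B)=0$ with $B\in\cQ^*$. It suffices to recover all but $o(n)$ of the subrows $X^i_B$, as a multiset. This is trivial if $|B|=1$. Otherwise it is the recovery regime of \cite{wanghu}, and it follows here as well. Number the rows by their positions in one column of $B$, regard that column as column $0$, and discard the columns outside $B$. The one-block partition is the unique minimiser of $F$ on $B$, since otherwise $\cQ^*$ could be refined at no cost. Hence $\theta\to1$ and, by Theorem \ref{exact}, $\rho\to1$ in probability. Choosing the most likely positions for each row makes $o(n)$ errors in expectation.

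In the remaining case, write $\lambda_{\cQ}=\prod_{B\in\cQ}np_B(X_B)$ for partitions $\cQ$ of $[S]$. Every term of $\Lambda^+$ has the form $\lambda_{\cQ}\,p(W\mid X_B)$ with $B\in\cQ$, or $\lambda_{\cQ}\,np(W)$. As in \eqref{lln}, its exponent is $F(\cQ)+H(\omega\mid\xi_B)$ or $F(\cQ)+H(\omega)-R$. Each of these exceeds $F(\cQ^*)$. Since $\Lambda\ge n\lambda_{\cQ^*}$, we get $n\Lambda^+/\Lambda\to0$ in probability. By \eqref{aug} and Theorem \ref{main}, $n\Pr(W^1\mid Y)\to0$ in probability.

Fix $\tau>0$, and call $w$ light if $\E[c(w)\mid Y]=n\Pr(W^1=w\mid Y)\le\tau$. Since $c(w)$ is an integer, $\min(c(w),c'(w))\le c(w)c'(w)$. Use this bound for light values and the bound $c(w)$ for the others. For every estimator,
\[
1-\E\mathcal L(c,c')\le\tau+\Pr[W^1\text{ is not light}]=\tau+o(1).
\]
Since $\tau$ is arbitrary, the minimum risk tends to $1$.
\end{proof}

Table \ref{symbols} collects the main symbols.

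\begin{table}[htbp]
\caption{Main symbols}\label{symbols}
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\ \hline
$n$, $S$, $k$&Batch size, number of shufflers, $S+1$\\ \hline
$X_0$, $X_j$, $W$&Side information, cell sent to shuffler $j$, secret\\ \hline
$Y$, $M$, $U^i$&Report, column histograms, positions of row $i$\\ \hline
$\lambda_{\cP}$, $\Lambda$&Weight of a partition, total weight\\ \hline
$\rho$, $\theta$&Confidence in the true row, and its formula\\ \hline
$\epsilon$, $\epsilon^*$&Privacy loss, and its formula\\ \hline
\end{tabular}
\end{table}

\section{Result and Discussion}\label{discussion}
If $X_0,\dots,X_S$ are independent, then $\theta=n/\sum_{\cP}n^{|\cP|}\sim n^{-S}$ as $n\to\infty$. This is the probability on which the budget of \cite{buds} is based. With dependent columns the answer can be very different.

\par\textbf{Example 2:} In Example 1, let postcode, age and diagnosis be independent and uniform on $r$ values each. The partitions $012$, $01|2$, $0|12$, $02|1$, $0|1|2$ have weights proportional to $r^2$, $nr$, $nr$, $n$, $n^2$. Their ratios $p(w\mid x_{\cP(0)})/p(w\mid x_0)$ are $r,1,1,r,1$. Hence
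\[
\theta=\frac{r^2}{(n+r)^2+n},\qquad \epsilon^*=\ln\frac{r^3+3nr+n^2}{(n+r)^2+n}.
\]
Let $n=\lceil r^\tau\rceil$ and $r\to\infty$, with $\tau>0$ and $\tau\notin\{1,3/2\}$. One partition dominates in each model, so Theorem \ref{exact} gives Table \ref{regimes}.

\begin{table}[htbp]
\caption{The three regimes of Example 2 (limits in probability)}\label{regimes}
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{Batch size}&\textbf{Confidence} $\rho$&\textbf{Privacy loss} $\epsilon$\\ \hline
$\tau<1$&$1-o(1)$&$\ln r+o(1)$\\ \hline
$1<\tau<3/2$&$(1+o(1))\,r^2/n^2$&$\ln(r^3/n^2)+o(1)$\\ \hline
$\tau>3/2$&$(1+o(1))\,r^2/n^2$&$o(1)$\\ \hline
\end{tabular}
\end{table}

In the middle regime the target's row cannot be recovered, yet the loss is unbounded. The first table alone has loss $0$, and the second alone has loss $\ln\frac{n+r}{n+1}+o(1)=o(1)$. So the loss of a sequence of queries cannot be bounded by adding the separate losses. Formula \eqref{plus} accounts for them jointly.

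\par The error $\ln K_\delta=\Theta(k\ln(k/\delta))$ in Theorem \ref{row} has the right order in both parameters. For $k$, let $X_0=\dots=X_S$ be uniform on $[n]$. Then $1/\theta$ is the number of partitions, which is $e^{(1-o(1))k\ln k}$. The target's value is unique with probability at least $1/e$, and then $\rho=1$. For $\delta$, let the $k$ entries be independent uniform elements of $[r]$ with probability $\delta$, and copies of one uniform element otherwise. Let $r\to\infty$ and then $n\to\infty$. The adversary with the full view discards the constant rows, so a row of the first kind has $\rho\sim(\delta n)^{-S}$, while $\theta\le\delta n^{-S}$. The ratio is at least $(1-o(1))\delta^{-k}$ with probability $\delta-o(1)$.

\par We end with a consequence outside privacy. A function $h$ on the nonempty subsets of $[S]$ is \textit{entropic} if $h(A)=H(\xi_A)$ for some finite random vector $\xi$. It is \textit{almost entropic} if it is a limit of entropic functions. We use one published fact: the almost entropic functions form a closed convex cone \cite{zy}. For $R\ge0$, define the Dilworth truncation
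\[
h_R(A)=\min_{\cQ}\sum_{B\in\cQ}\max(h(B)-R,\,0),
\]
where $\cQ$ runs over the partitions of $A$.

\begin{theorem}[Dilworth Truncation]\label{dilworth}
If $h$ is almost entropic, then so is $h_R$ for every $R\ge0$.
\end{theorem}
\begin{proof}
The map $h\mapsto h_R$ is continuous, so we may assume $h(A)=H(\xi_A)$. Let each record consist of $d$ independent copies of $\xi$, and let $n=\lceil e^{dR}\rceil$. Apply Theorem \ref{entropy} to the columns in $A$. The law of large numbers and bounded convergence give
\[
\frac{H\big((M_j)_{j\in A}\big)}{nd}\to h_R(A)
\]
for every nonempty $A$. The same variables $M_1,\dots,M_S$ serve for all $A$. Thus $h_R$ is a limit of positive multiples of entropic functions.
\end{proof}

Shuffling can therefore remove a common amount of information from all the variables, even when they have no common function.

\begin{corollary}\label{ineq}
Let $S\ge2$, and suppose that $\sum_{A\ne\emptyset}c_AH(\xi_A)\ge0$ for all finite random vectors $\xi$. Then there are constants $\nu_{ij}\ge0$ with $\sum_{i<j}\nu_{ij}=\sum_Ac_A$ such that, for all $\xi$,
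\[
\sum_Ac_AH(\xi_A)\ge\sum_{i<j}\nu_{ij}\,I(\xi_i;\xi_j).
\]
Hence every linear information inequality is the sum of a valid inequality whose coefficients add up to zero and a nonnegative combination of the inequalities $I(\xi_i;\xi_j)\ge0$.
\end{corollary}
\begin{proof}
Put $c=\sum_Ac_A$. Taking all the variables equal shows that $c\ge0$. Let $h$ be almost entropic, let $I_{ij}(h)=h(i)+h(j)-h(ij)$, and let $R=\min_{i<j}I_{ij}(h)$. Every nonempty $B$ has $h(B)\ge R$. By Shannon's inequalities, disjoint nonempty $B,B'$ satisfy $h(B)+h(B')-h(B\cup B')\ge R$. So merging two blocks never increases the sum defining $h_R$, and $h_R(A)=h(A)-R$. By Theorem \ref{dilworth},
\[
\sum_Ac_Ah(A)-c\min_{i<j}I_{ij}(h)\ge0.
\]
The left side is the maximum of $\sum_Ac_Ah(A)-\sum_{i<j}\nu_{ij}I_{ij}(h)$ over $\nu\ge0$ with total $c$. The almost entropic $h$ with $h([S])=1$ form a compact convex set. By the minimax theorem, a single $\nu$ works on this whole set, and by scaling it works on the cone. The last claim holds because the coefficients of each $I(\xi_i;\xi_j)$ add up to one.
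\end{proof}

Chan's theorem \cite{chan} reduces all information inequalities to those that ignore a variable private to one party. Corollary \ref{ineq} is the corresponding reduction for a variable common to all parties.

\section{Future Scope and Conclusion}
Three questions remain. The first is to find the exact posterior when several partitions have comparable weight, a regime related to sparse planted hypergraph matching \cite{vy}. The second is to treat a very large number of tables, where the error $O(S\ln S)$ can exceed the loss itself. The third is to allow dependence between individuals.

\par In summary, shuffling attributes does not give worst-case DP, but for independent records its privacy loss is governed by the single formula \eqref{plus}. The formula applies to every population and every secret, and no mechanism with the same exact answers improves on it by more than the stated error. The same partition weights determine how much the report contains and which further queries it can answer.

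\end{document}
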